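# A Critical Radius for Policy Learning in Wasserstein Robust Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of affine state feedback in finite horizon linear–quadratic control. The noise is i.i.d. from one unknown law in a Wasserstein ball around the empirical distribution. For every horizon $T\ge3$ we find the largest radius at which no system has a spurious local minimum. It is $\varepsilon_c=\sigma/(T-1)$, where $\sigma^2$ is the smallest eigenvalue of the sample covariance. First, up to $\varepsilon_c$ every stationary policy is optimal among all causal policies, and below $\varepsilon_c$ policy gradient converges linearly on nondegenerate systems. Second, at every larger radius some two-state system has a strict local minimum whose cost is an arbitrarily large multiple of the optimum. Finally, at any fixed multiple $\theta\varepsilon_c$ with $\theta>1$, minimizing the cost is NP-hard, even with one state, one input, scalar noise and two samples. With vector noise there is no fully polynomial approximation scheme unless P = NP.

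## 1 Introduction

The cost of a linear–quadratic (LQ) problem is not convex in the feedback gains, but policy gradient still finds its global minimum. Fazel et al. [2] proved this for the infinite horizon problem, and Hambly, Xu and Yang [3] for finite horizons with additive noise.

When the noise law is known only through samples, one may minimize the worst-case cost over a Wasserstein ball. A penalized game against a state-dependent adversary is solved by a Riccati equation [4]. For zero-mean laws around a Gaussian, linear policies are optimal and can be computed efficiently [5, 6]. For state feedback with zero-mean i.i.d. noise, Sharifi Kolarijani et al. [7] show that every stationary point of the infinite horizon robust cost is optimal, whatever the radius. An uncertain mean changes the picture. A Nash equilibrium may not exist [6], and nonlinear policies may beat affine ones [9]. Even so, Fiechtner and Blanchet [8, 9] show that the best policy that is affine in the *whole noise history* solves a semidefinite program.

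Zhang, Zhang and Wu [1] bring the two subjects together. They center the ball at the empirical distribution, allow nonzero means, and run policy gradient on the memoryless policies $u_t=-K_tx_t-L_t$. Their gradient analysis holds the noise moments fixed, appealing to the envelope theorem and to uniqueness of the inner maximizer. This raises a question. *For which radii is that reasoning valid for the actual worst-case cost, and what happens to policy learning when it is not?*

The closest negative result we know is that of Li [10]. For finite Markov decision processes with a static set of transition kernels, Li exhibits suboptimal strict local minima and proves NP-hardness by a reduction from Partition. In linear control, spurious minima occur when one gain serves several plants [11]. Witsenhausen's problem [12], whose discrete version is NP-complete [13], has a noisy observation. In our setting there is one known plant, the state is observed exactly, and the gains are unconstrained.

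**Contributions.** We show that the answer is governed by the radius $\varepsilon_c=\sigma/(T-1)$.

1. For $\varepsilon\le\varepsilon_c$ the envelope formula holds at every policy of every system, and every stationary point is optimal among all causal policies (Theorem 3.5).
2. For every $T\ge3$, every data set with nonsingular covariance and every $\varepsilon>\varepsilon_c$, strict local minima can be arbitrarily bad (Theorem 4.2). The worst ratio of a local minimum to the global minimum thus jumps from $1$ to $\infty$ at $\varepsilon_c$.
3. The computational complexity changes at the same radius. Up to $\varepsilon_c$ the problem reduces to a Riccati recursion and a convex program. At $\theta\varepsilon_c$ it is NP-hard for every fixed $\theta>1$ (Theorem 4.5).

Hence the benign geometry of [7] survives an uncertain mean exactly up to $\varepsilon_c$, and the tractability found in [8, 9] depends on the controller having memory. The reason is that beyond $\varepsilon_c$ two laws with opposite mean shifts can both be worst. The controller must then estimate a hidden bias, and the state is its only record of the past. This produces Witsenhausen's information pattern inside a fully observed problem. Our reduction uses his observation that the pattern can have two optimal affine solutions [12].

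**Notations and Organization.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_G^2=v^\top Gv$. A local minimum is *spurious* if it is not global. Section 2 states the problem. Section 3 treats radii up to $\varepsilon_c$, and Section 4 treats larger radii. Section 5 concludes.

## 2 Problem Setup

### 2.1 Classical LQ Problem

Let $T\ge2$ and consider
$$x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^m$, $u_t\in\mathbb R^n$ and $w_t\in\mathbb R^k$. The initial state has a known law with finite second moment. The $w_t$ are i.i.d. with law $\mathbb Q$ and independent of $x_0$. For $Q_t\succeq0$ and $R_t\succ0$, a causal policy $\pi$ has cost
$$C(\pi,\mathbb Q)=\mathbb E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big].$$
As in [1], an affine policy is written $u_t=-\widehat K_t\widehat x_t$, with $\widehat K_t=[K_t\ \ L_t]$ and $\widehat x_t=(x_t^\top,1)^\top$.

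For known $\mathbb Q$, dynamic programming gives the optimal policy $\widehat K^{\mathbb Q}_t=[K_t^*\ \ L_t^{\mathbb Q}]$ and its cost $C^*(\mathbb Q)$. The Riccati matrices $P_t^*$ and gains $K_t^*$ do not depend on $\mathbb Q$. With $G_t=R_t+B_t^\top P^*_{t+1}B_t\succ0$, the usual completion of squares shows that every causal policy satisfies
$$C(\pi,\mathbb Q)=C^*(\mathbb Q)+\sum_{t=0}^{T-1}\mathbb E\,\|u_t+\widehat K_t^{\mathbb Q}\widehat x_t\|_{G_t}^2. \tag{2.1}$$

### 2.2 LQ Problem with Unknown Noise Distribution

Let $\widehat{\mathbb P}_M$ be the empirical law of $M$ noise samples, with mean $\bar w$ and covariance $\widehat\Sigma$. For $\varepsilon>0$, the robust cost of an affine policy is
$$F(\widehat K)=\sup\big\{C(\widehat K,\mathbb Q):\ W_2(\mathbb Q,\widehat{\mathbb P}_M)\le\varepsilon\big\},$$
where $W_2$ is the 2-Wasserstein distance between laws on $\mathbb R^k$. The same law $\mathbb Q$ acts at every stage.

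**Assumption 2.1.** We have $\widehat\Sigma\succ0$, and $D_t^\top Q_{t+1}D_t\ne0$ for at least one $t$.

This assumption holds throughout. We set
$$\sigma=\sqrt{\lambda_{\min}(\widehat\Sigma)},\qquad \varepsilon_c=\frac{\sigma}{T-1}.$$

## 3 Gradient Dynamics up to the Critical Radius

### 3.1 Explicit Characterization of the Worst Case

Fix $\widehat K$ and stack all the vectors $Q_t^{1/2}x_t$ and $R_t^{1/2}u_t$ into one vector $Y$. The cost is $\mathbb E\|Y\|^2$, and
$$Y=h+\Psi(x_0-\mathbb Ex_0)+\sum_{t=0}^{T-1}\Phi_t(w_t-\bar w).$$
The coefficients are polynomials in $\widehat K$, and only $h$ depends on the offsets $L$. For fixed gains the map $L\mapsto h$ is affine. It is also injective, because the mean of $u_t$ is $-L_t$ plus a function of the earlier offsets. Define
$$\Phi=\sum_t\Phi_t,\qquad S=\sum_t\Phi_t^\top\Phi_t,\qquad H=\Phi^\top\Phi,\qquad c=\mathbb E\|\Psi(x_0-\mathbb Ex_0)\|^2 .$$

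**Lemma 3.1 (Cost Representation).** *If $\mathbb Q$ has mean $\bar w+\nu$ and covariance $\Sigma$, then*
$$C(\widehat K,\mathbb Q)=c+\|h+\Phi\nu\|^2+\operatorname{Tr}(S\Sigma).$$
*Moreover $S\ne0$ and $H\preceq TS$.*

*Proof.* The formula follows from independence. The matrix $\Phi_t$ contains the block $Q_{t+1}^{1/2}D_t$, so $S\neq0$. The Cauchy–Schwarz inequality gives $\|\sum_t\Phi_tv\|^2\le T\sum_t\|\Phi_tv\|^2$ for every $v$. ∎

Let $\widehat w\sim\widehat{\mathbb P}_M$ and $\xi=\widehat\Sigma^{-1/2}(\widehat w-\bar w)$. For $\nu\in\mathbb R^k$ and $Z\in\mathbb R^{k\times k}$, let $\mathbb Q_{\nu,Z}$ be the law of $\widehat w+\nu+Z\xi$. The cost under this law is
$$\varphi(\nu,Z)=c+\|h+\Phi\nu\|^2+\|S^{1/2}(\widehat\Sigma^{1/2}+Z)\|_F^2 .$$
The next lemma is a form of the known description of worst-case laws for quadratic losses; see [14] and [8, Theorem 3].

**Lemma 3.2.** *We have*
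$$F(\widehat K)=\max\big\{\varphi(\nu,Z):\ \|\nu\|^2+\|Z\|_F^2\le\varepsilon^2\big\}. \tag{3.1}$$
*A pair $(\nu,Z)$ is a maximizer if and only if $\|\nu\|^2+\|Z\|_F^2=\varepsilon^2$ and, for some $\lambda\ge\max\{\|H\|,\|S\|\}$,*
$$(\lambda I-H)\nu=\Phi^\top h,\qquad(\lambda I-S)Z=S\widehat\Sigma^{1/2}. \tag{3.2}$$

*Proof.* We use the trust region theorem [15]. A feasible $z$ maximizes $z^\top\mathcal Az+2b^\top z$ over $\|z\|\le\varepsilon$ if and only if some $\lambda\ge0$ satisfies $\lambda I\succeq\mathcal A$, $(\lambda I-\mathcal A)z=b$ and $\lambda(\varepsilon-\|z\|)=0$. Here $\lambda\ge\|S\|>0$, which gives the stated conditions.

Fix a maximizer and its multiplier $\lambda$. By (3.2), this maximizer also maximizes the concave function
$$\mathcal L(\nu,Z)=\varphi(\nu,Z)+\lambda\big(\varepsilon^2-\|\nu\|^2-\|Z\|_F^2\big)$$
over all pairs. So $\max\mathcal L$ equals the right side of (3.1).

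Each feasible $\mathbb Q_{\nu,Z}$ lies in the ball. Conversely, take $\mathbb Q$ in the ball and couple $w\sim\mathbb Q$ optimally with $\widehat w$. Orthogonal projection gives $w-\widehat w=\nu+Z\xi+\zeta$, with $\mathbb E\zeta=0$ and $\mathbb E\zeta\xi^\top=0$. Then $\|\nu\|^2+\|Z\|_F^2+\mathbb E\|\zeta\|^2\le\varepsilon^2$, and therefore
$$C(\widehat K,\mathbb Q)=\varphi(\nu,Z)+\mathbb E[\zeta^\top S\zeta]\le\mathcal L(\nu,Z)\le\max\mathcal L .\qquad∎$$

**Lemma 3.3 (Uniqueness).** *If $\|H\|\le(1+\sigma/\varepsilon)\|S\|$, the maximizer in (3.1) is unique. If $\varepsilon\le\varepsilon_c$, this condition holds at every policy. If $\varepsilon<\varepsilon_c$, then in addition $\lambda>\max\{\|H\|,\|S\|\}$.*

*Proof.* Fix a maximizer and its multiplier. Let $e$ be a unit eigenvector of $S$ for the eigenvalue $\|S\|$. By (3.2),
$$(\lambda-\|S\|)\,e^\top Z=\|S\|\,e^\top\widehat\Sigma^{1/2}.$$
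Taking norms shows that $Z\ne0$ and
$$\lambda\ge\Big(1+\frac{\sigma}{\|Z\|_F}\Big)\|S\|\ge\Big(1+\frac\sigma\varepsilon\Big)\|S\|\ge\|H\|. \tag{3.3}$$
Every maximizer of (3.1) maximizes $\mathcal L$. The function $\mathcal L$ is separable and strictly concave in $Z$, so all maximizers share the same $Z$. If $\lambda>\|H\|$, it is strictly concave in $\nu$ as well. If $\lambda=\|H\|$, then (3.3) forces $\|Z\|_F=\varepsilon$, and hence $\nu=0$.

Finally, $\varepsilon\le\varepsilon_c$ is equivalent to $T\le1+\sigma/\varepsilon$. The last two claims follow from $\|H\|\le T\|S\|$ and (3.3). ∎

### 3.2 Convergence Guarantees

Call a policy *causally optimal* if it minimizes the worst-case cost over all causal policies, including nonlinear and history-dependent ones.

**Lemma 3.4 (Gradient Representation).** *Suppose that (3.1) has a unique maximizer at $\widehat K$, with law $\mathbb Q$. Then $F$ is differentiable at $\widehat K$ and*
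$$\nabla F(\widehat K)=\nabla_{\widehat K}C(\widehat K,\mathbb Q). \tag{3.4}$$
*If this gradient vanishes, then $F(\widehat K)=C^*(\mathbb Q)$ and $\widehat K$ is causally optimal.*

*Proof.* Formula (3.4) is Danskin's theorem [16] for a smooth function maximized over a fixed compact set at a unique point.

By (2.1), $C(\cdot,\mathbb Q)=C^*(\mathbb Q)+\sum_tf_t$, where $f_t=\mathbb E\|(\widehat K_t-\widehat K_t^{\mathbb Q})\widehat x_t\|^2_{G_t}$. Each $f_t$ is nonnegative and depends only on $\widehat K_0,\dots,\widehat K_t$. Suppose that the gradient vanishes and that $f_s=0$ for all $s>t$. Those terms are at their minima, so their gradients vanish. Hence
$$0=\nabla_{\widehat K_t}C=2G_t(\widehat K_t-\widehat K_t^{\mathbb Q})\,\mathbb E[\widehat x_t\widehat x_t^\top],$$
which gives $f_t=0$. Backward induction yields $F(\widehat K)=C^*(\mathbb Q)$. No causal policy costs less than this under $\mathbb Q$. ∎

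**Theorem 3.5 (Benign Landscape).** *Let $\varepsilon\le\varepsilon_c$.*

*(a) The function $F$ is continuously differentiable, (3.4) holds everywhere, and every stationary point is causally optimal.*

*(b) The function $L\mapsto F(K^*,L)$ is convex and attains its minimum. Its minimizers, together with the Riccati gains $K^*$, are causally optimal.*

*(c) Suppose also that $\varepsilon<\varepsilon_c$, that $\operatorname{Cov}(x_0)\succ0$, and that each $D_t$ has full row rank. For every $\widehat K^0$ there are $\eta_0,\alpha>0$ such that, for $0<\eta\le\eta_0$, the iterates $\widehat K^{j+1}=\widehat K^j-\eta\nabla F(\widehat K^j)$ satisfy*
$$F(\widehat K^j)-\min F\le(1-\alpha\eta)^j\big(F(\widehat K^0)-\min F\big).$$

*Proof.* (a) The unique maximizer depends continuously on $\widehat K$. Apply Lemmas 3.3 and 3.4.

(b) Since $h$ is affine and injective in $L$, and $F\ge\|h\|^2$, the function is convex and coercive. Let $L$ be a minimizer and $\mathbb Q$ its worst-case law. By (2.1), the cost under $\mathbb Q$ is $C^*(\mathbb Q)+\sum_t\|L_t-L_t^{\mathbb Q}\|^2_{G_t}$. By (3.4), its gradient in $L$ vanishes. So $L=L^{\mathbb Q}$ and $F(K^*,L)=C^*(\mathbb Q)$.

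(c) Consider (3.2) together with the sphere constraint, as equations in $(\nu,Z,\lambda)$. By Lemma 3.3, their Jacobian is a definite matrix bordered by a nonzero vector, so it is nonsingular. The implicit function theorem shows that $F$ is smooth.

Let $\widehat K^*$ be the policy from (b), with worst-case law $\mathbb Q^*$. This law has nonsingular covariance, since $\widehat\Sigma^{1/2}+Z=\lambda(\lambda I-S)^{-1}\widehat\Sigma^{1/2}$. Under $\mathbb Q^*$, the matrices $\operatorname{Cov}(x_t)$ are therefore bounded below by a positive definite matrix, uniformly in the policy.

We have $F\ge C(\cdot,\mathbb Q^*)$, with equality at $\widehat K^*$. By (2.1), $\widehat K^*$ is then the only minimizer of $F$, and $\nabla^2F(\widehat K^*)\succ0$. A bound on $F$ bounds the variances and the means of the inputs under $\mathbb Q^*$, and hence bounds $K$ and $L$. So $\mathcal S=\{F\le F(\widehat K^0)\}$ is compact.

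It follows that $\|\nabla F\|_F^2\ge2\alpha(F-\min F)$ on $\mathcal S$ for some $\alpha>0$. Near $\widehat K^*$ this comes from the Hessian, and elsewhere from (a) and compactness. Choose $1/\eta_0$ to bound the gradient and the Hessian of $F$ within distance one of $\mathcal S$. Each step then lowers $F$ by at least $\frac\eta2\|\nabla F\|_F^2$, which gives the claim. ∎

For well-conditioned policies the horizon can be removed from the bound. Let $P_T=Q_T$ and $P_t=Q_t+K_t^\top R_tK_t+(A_t-B_tK_t)^\top P_{t+1}(A_t-B_tK_t)$.

**Corollary 3.6.** *Let $p\ge1$ and $\varepsilon\le\sigma/(4p)$. Every local minimizer of $F$ with $P_t\preceq pQ_t$ for all $t$ is causally optimal.*

*Proof.* Put $\varrho^2=1-1/p$. Along an impulse response, $x_t^\top P_tx_t$ shrinks by a factor of at most $\varrho^2$ per step. The vector $\Phi_tv$ is supported on times after $t$. For $s\le t$ we thus get $|\langle\Phi_sv,\Phi_tv\rangle|\le\varrho^{t-s}\|\Phi_sv\|\|\Phi_tv\|$. Summing gives $H\preceq\frac{1+\varrho}{1-\varrho}S\preceq4pS$. Apply Lemmas 3.3 and 3.4. ∎

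## 4 Landscape and Complexity beyond the Critical Radius

### 4.1 Spurious Local Minima

Let $\bar x_t$ be the mean trajectory under $\widehat{\mathbb P}_M$ with zero input. Call the system *centered* if $Q_t\bar x_t=0$ for all $t$. For such systems we write policies as $u_t=-K_t(x_t-\bar x_t)-\ell_t$, which is a smooth change of coordinates. Part (a) of the next lemma uses a symmetrization that also appears in [8].

**Lemma 4.1.** *Let the system be centered.*

*(a) We have $F(K,\ell)>F(K,0)$ whenever $\ell\ne0$.*

*(b) Let $e$ be a unit eigenvector of $\widehat\Sigma$ for the eigenvalue $\sigma^2$. Suppose that the noise enters only through $\omega_t=e^\top w_t/\sigma$, and write $S=s\,ee^\top/\sigma^2$ and $H=\chi\,ee^\top/\sigma^2$. With $\delta=\varepsilon/\sigma$, we have $F(K,0)=c+\psi(s,\chi)$, where*
$$\psi(s,\chi)=\max_{1\le v\le1+\delta}\Big\{sv^2+\chi\big(\delta^2-(v-1)^2\big)\Big\}=\begin{cases}(1+\delta)^2s,&\chi\le(1+1/\delta)s,\\[2pt] \delta^2\chi+\dfrac{s\chi}{\chi-s},&\chi>(1+1/\delta)s.\end{cases}$$
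*The function $\psi$ is continuously differentiable for $s>0$. On the second branch it is smooth, and both partial derivatives are positive.*

*Proof.* (a) We have $h=0$ exactly when $\ell=0$. Averaging $\varphi$ over $\nu$ and $-\nu$ gives $F(K,\ell)\ge F(K,0)+\|h\|^2$.

(b) Here $\varphi=c+\chi(e^\top\nu/\sigma)^2+s\|e+Z^\top e/\sigma\|^2$. It is maximized with $\nu$ parallel to $e$ and $Z=\sigma(v-1)ee^\top$ for some $v\geq1$. The best $v$ is $1+\delta$ on the first branch and $\chi/(\chi-s)$ on the second. In both cases $\nabla\psi=(v^2,\ \delta^2-(v-1)^2)$. ∎

**Theorem 4.2 (Arbitrarily Bad Local Minima).** *Let $T\ge3$, let $\widehat{\mathbb P}_M$ be any empirical law with $\widehat\Sigma\succ0$, and let $\varepsilon>\varepsilon_c$. For every $\Lambda>1$ there is a system with $m=2$, $n=1$ and $\operatorname{Cov}(x_0)=I$ for which $F$ has a strict local minimizer $\widehat K$ with $F(\widehat K)>\Lambda\inf F$.*

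*Proof.* **The system.** Write $x_t=(y_t,z_t)^\top$, and take $\omega_t$ as in Lemma 4.1. For positive parameters $a,d,r$, let
$$\begin{aligned}
y_1&=ay_0+u_0+\omega_0,& z_1&=z_0/a+(1+d)\omega_0,\\
y_2&=y_1-\omega_1,& z_2&=z_1+(1-d)\omega_1,\\
y_3&=y_2,& z_3&=z_2+u_2+\omega_2,\\
y_{t+1}&=y_t,& z_{t+1}&=z_t+\omega_t\qquad(t\ge3).
\end{aligned}$$
The cost is $a^{-3/2}u_0^2+r\sum_{t\ge1}u_t^2+z_T^2$. Take $\mathbb Ex_0=(0,-aTe^\top\bar w/\sigma)^\top$, which makes the system centered.

First restrict to $\ell=0$ and to $K_t=0$ for $t\notin\{0,2\}$. Parametrize the remaining gains by
$$K_0=(a,0)-\tau,\qquad K_2=\big(d(\gamma-\kappa),\ \kappa\big),\qquad \tau=(\tau_1,\tau_2).$$
With all variables measured from their nominal means,
$$\begin{aligned}
-u_2&=d(\gamma-\kappa)\tau x_0+\kappa z_0/a+\kappa(\omega_0+\omega_1)+d\gamma(\omega_0-\omega_1),\\
z_T&=u_2+z_0/a+(\omega_0+\omega_1)+d(\omega_0-\omega_1)+\textstyle\sum_{t\ge2}\omega_t .
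\end{aligned}$$
Put $f(\kappa)=r\kappa^2+(1-\kappa)^2$. Then
$$s=2f(\kappa)+2d^2f(\gamma)+T-2,\qquad \chi=4r\kappa^2+(T-2\kappa)^2 .$$
Writing $\Gamma(\kappa,\gamma)=\psi(s,\chi)$, Lemma 4.1 gives
$$F=\sqrt a+\Gamma(\kappa,\gamma)+(1+r)d^2(\gamma-\kappa)^2\|\tau\|^2+\mathcal E . \tag{4.1}$$
Here $\mathcal E$ is a polynomial in $(\tau,\kappa,\gamma,a^{-1/2})$ that vanishes when $a^{-1/2}=0$. Its only terms involving $\tau_1$ are $-2a^{-1/2}\tau_1+a^{-3/2}\tau_1^2$.

**The limiting problem.** The minimizer of $f$ is $\kappa_0=1/(1+r)$. At $\kappa=\gamma=\kappa_0$ we have $\chi/s\to T$ as $r\to\infty$ and $d\to0$. The hypothesis $\varepsilon>\varepsilon_c$ says that $T>1+1/\delta$. We can therefore fix $r$ and $d$ so that $(\kappa_0,\kappa_0)$ lies on the second branch of $\psi$.

The function $\Gamma$ is a maximum of quadratics whose Hessians dominate $\nabla^2s\succ0$, so it is strongly convex. Let $(\kappa^\circ,\gamma^\circ)$ be its minimizer. On the first branch, $\nabla\Gamma=0$ would imply $\nabla s=0$, which happens only at $(\kappa_0,\kappa_0)$. So the minimizer lies on the second branch.

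The equation $\partial_\gamma\Gamma=0$ gives $\gamma^\circ=\kappa_0$. At $\kappa=\kappa_0$ we have $\partial_\kappa s=0$ and $\partial_\kappa\chi=8-4T\ne0$. Hence $\kappa^\circ\ne\kappa_0=\gamma^\circ$. Consequently
$$\Gamma(\kappa,\gamma)+(1+r)d^2(\gamma-\kappa)^2\|\tau\|^2$$
is smooth near $(\tau,\kappa,\gamma)=(0,\kappa^\circ,\gamma^\circ)$, with zero gradient and positive definite Hessian at that point.

**The local minimum.** By the implicit function theorem, (4.1) has a strict local minimizer for all large $a$, and it tends to $(0,\kappa^\circ,\gamma^\circ)$. Its cost is $\sqrt a+O(1)$. It has $\tau_1\ne0$, because $\partial F/\partial\tau_1=-2a^{-1/2}$ when $\tau_1=0$.

We now remove the restriction. Consider a nearby restricted policy under its worst-case law, for which $\operatorname{Var}\omega_t\ge1$. The matrix $\operatorname{Cov}(x_1)$ is nonsingular because $\tau_1\ne0$. For $t\ge3$, $\operatorname{Cov}(x_t)$ is nonsingular because $\operatorname{Var}y_t>0$ and $\omega_{t-1}$ enters $z_t$ but not $y_t$. The inputs at times $t\notin\{0,2\}$ do not affect the state, so a nonzero gain at any such time strictly raises $F$. A nonzero $\ell$ raises it further, by Lemma 4.1(a). The point is thus a strict local minimizer among all affine policies.

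The zero policy has cost $a^{-2}+\psi(T+2d^2,T^2)$, which stays bounded as $a\to\infty$. Taking $a$ large completes the proof. ∎

The zero entries of this example are not essential. By (3.1), $F$ is jointly continuous in the policy and the system matrices. After a small perturbation of the system, a small ball around $\widehat K$ still contains a local minimizer whose cost exceeds $\Lambda\inf F$. We may therefore make all $Q_t\succ0$ and all $B_t\ne0$. If $k\ge2$, we may also give every $D_t$ full row rank.

### 4.2 Computational Hardness

Fix a rational $\theta>1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\theta$.

Given positive integers $a_1,\dots,a_J$, an integer $b$, and sets $I_j\subseteq\{1,\dots,k-1\}$, consider the problem of finding $y\in\{0,1\}^J$ with
$$X_0:=\sum_ja_jy_j=b,\qquad X_i:=\sum_{j:\,i\in I_j}y_j=1\quad(1\le i<k). \tag{4.2}$$
We use two NP-complete cases [17]. Subset Sum has $k=1$ and all $I_j$ empty. Exact Cover by 3-Sets has $a_j=1$, $|I_j|=3$ and $b=(k-1)/3$. Put $\bar a=\sum_ja_j$. We may assume that $0\le b\le\bar a$ and that each $i\ge1$ lies in some $I_j$.

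**The data.** Index the noise coordinates by $0,\dots,k-1$. Take the smallest Sylvester–Hadamard matrix of order at least $k$, and keep $k$ of its columns. The samples are the resulting rows and their negatives. Then $\bar w=0$, $\widehat\Sigma=I$ and $\sigma=1$. For $k=1$ the samples are $\pm1$.

Let $T_0=J(4+2|I_1|)+2(k-1)$ and $T=T_0+N$, with $N$ chosen below. Set
$$\varepsilon=\frac{\theta}{T-1},\qquad v_0=1+\frac1{N-2},\qquad v_i=1+\varepsilon^2\ \ (i\ge1),\qquad\mu^2=\varepsilon^2-\sum_{i=0}^{k-1}(v_i-1)^2 .$$
As $N/T_0\to\infty$, we have $(T-1)^2\mu^2\to\theta^2-1$, uniformly over instances. Take $N$ to be a large enough constant multiple of $T_0$ that $\varepsilon\le1/10$ and $\mu^2\ge(\theta^2-1)/(2T^2)$.

Let $\mathbb Q^\circ=\mathbb Q_{\nu,Z}$ with $\nu=\mu e_0$ and $Z=\operatorname{diag}(v_i-1)$, where $e_0$ is the coordinate vector with index $0$. This pair lies on the sphere of radius $\varepsilon$. Define the rational numbers
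$$V=v_0^2+\mu^2+2|I_1|(1+\varepsilon^2)^2,\qquad g=\frac{v_0^2}{2V},\qquad\beta=\frac{\mu^2}{2V(1+g)} .$$
They satisfy $1/16\le g\le1/2$, $\beta\le\mu^2/2$ and $\beta=\Omega(T^{-2})$.

**The system.** The state and the input are scalar. The initial state has mean zero and variance one, and $Q_0=0$. The horizon is split into blocks. Each arrow below is one time step with a fresh noise vector $w$, and each block begins by erasing the state.

* *Choice block $j$*, for $1\le j\le J$. Apply
$$x\leftarrow\tfrac{1+g}{2g}w^0,\qquad x\leftarrow x-\tfrac{1+g}{2g}w^0,\qquad x\leftarrow x+u+w^0 .$$
Then apply $x\leftarrow x+w^i$ and $x\leftarrow x-w^i$ for each $i\in I_j$. End with $x\leftarrow u'+w^0$. The cost is $a_j(2g\beta^2u^2+u'^2+x^2)$.
* *Balancing block $i$*, for $1\le i<k$. Apply $x\leftarrow w^i$ and then $x\leftarrow x-w^i$. The cost is $\rho_ix^2$.
* *Integrator.* Apply $x\leftarrow w^0$ once and then $x\leftarrow x+w^0$ a further $N-1$ times. The cost is $\rho_0x^2$.

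In each cost, $x$ is the last state of the block. The weights $\rho_i$ are chosen in Lemma 4.4. All inputs not shown have $B_t=0$ and $R_t=1$.

Setting these idle inputs to zero cannot raise $F$. The system is centered with $\bar x_t=0$, so by Lemma 4.1(a) we may also set the offsets to zero. What remains is a pair $(p_j,q_j)\in\mathbb R^2$ for each choice block, where
$$u=-\Big(1-\frac{p_j}{1+g}\Big)x,\qquad u'=-\beta q_jx,$$
and $x$ is the current state. The first input removes noise, so that the second can better estimate the mean. This is Witsenhausen's two-stage structure [12].

Each step uses a single noise coordinate, and the coordinates $i\ge1$ appear only in differences. Hence $c=0$, $h=0$, $S=\operatorname{diag}(S_i)$ and $H=H_0e_0e_0^\top$, where
$$S_0=\sum_ja_js(p_j,q_j)+\rho_0N,\qquad S_i=4\beta^2\sum_{j:\,i\in I_j}q_j^2+2\rho_i,\qquad H_0=\sum_ja_j\chi(q_j)+\rho_0N^2,$$
$$s(p,q)=1+\beta^2\Big[\frac{(1+g-p)^2}{g}+\frac{p^2q^2}{g^2}+2q^2\Big],\qquad\chi(q)=1-2\beta q+2\beta^2q^2 .$$

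**Lemma 4.3 (Two Wells).** *Let*
$$F^\circ=\bar a\big(v_0^2(1-\beta^2)+\mu^2\big)+\rho_0(Nv_0^2+N^2\mu^2)+2\sum_{i\ge1}\rho_iv_i^2 .$$
*Then*
$$C(\widehat K,\mathbb Q^\circ)=F^\circ+2V\beta^2\sum_ja_j\Big[(p_j+q_j-1-g)^2+\frac{(p_jq_j-g)^2}{g}\Big]. \tag{4.3}$$

*Proof.* The cost is $\sum_iv_i^2S_i+\mu^2H_0$. Use $v_0^2=2gV$ and $\mu^2=2V(1+g)\beta$. Choice block $j$ then contributes $a_j$ times
$$v_0^2+\mu^2+2V\beta^2\Big[(1+g-p_j)^2+\frac{p_j^2q_j^2}{g}+q_j^2-2(1+g)q_j\Big].$$
This bracket equals the bracket in (4.3) minus $g$. ∎

The bracket in (4.3) vanishes exactly at $(1,g)$ and $(g,1)$. We identify these two wells with $y_j=0$ and $y_j=1$, respectively. Each $y\in\{0,1\}^J$ then defines a policy. To test whether $\mathbb Q^\circ$ is worst for a policy, define
$$\Delta_i=v_iS_i-(v_i-1)H_0,\qquad 0\le i<k .$$

**Lemma 4.4.** *One can compute positive rational weights $\rho_i$ in polynomial time, with $\rho_i=\Omega(T^{-2})$ and $\rho_i=O(\bar a)$, such that the following holds. If $y$ solves (4.2), then all $\Delta_i$ vanish at $y$. Otherwise $|\Delta_i|\ge\beta^2$ at $y$ for some $i$.*

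*Proof.* On binary policies, $S_0$ and $H_0$ are affine functions of $X_0$. For $i\ge1$, $S_i$ is an affine function of $X_i$. At both wells we have $1\le s\le1.01$ and $1/2\le\chi\le1$.

At $X_0=b$, the choice blocks contribute between $\bar a$ and $2\bar a$ to $\Delta_0$. The integrator contributes $-\rho_0N/(N-2)$. Choose $\rho_0$ to make the total zero. Then $\bar a/2\le\rho_0\le2\bar a$, and $\bar a/2\le H_0=O(\bar aT^2)$.

For $i\ge1$, choose $\rho_i$ so that $\Delta_i=0$ when $X_0=b$ and $X_i=1$. This requires $S_i=\varepsilon^2H_0/(1+\varepsilon^2)$. That value is at least $\varepsilon^2\bar a/3$ and is $O(\bar a)$. The choice blocks supply at most $4\beta^2\bar a\le\varepsilon^4\bar a$ of it. So $\rho_i$ is positive and has the stated bounds.

Since $s(g,1)-s(1,g)\ge3\beta^2$ and $\chi(1)<\chi(g)$, the slope of $\Delta_0$ in $X_0$ is at least $\beta^2$. When $X_0=b$, we have $\Delta_i=4v_i\beta^2(1-g^2)(X_i-1)$ for $i\geq1$. The claim follows because all $X_i$ are integers. ∎

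**Theorem 4.5 (Hardness beyond the Critical Radius).** *Fix a rational $\theta>1$. Consider instances with rational data, $m=n=1$, $\bar w=0$, $\widehat\Sigma=I$ and $\varepsilon=\theta\varepsilon_c$.*

*(a) It is NP-hard to decide whether $\inf F$ is at most a given rational number, even when $k=1$ and the samples are $\pm1$.*

*(b) If $k\le T$ is part of the input, there is $c_\theta>0$ such that approximating $\inf F$ within a factor $1+c_\theta T^{-16}$ is NP-hard. This holds even when all nonzero coefficients and their reciprocals are bounded by a fixed polynomial in $T$.*

*Proof.* By (4.3), $\inf F\ge F^\circ$.

Suppose that $y$ solves (4.2). For its policy, the equations $\Delta_i=0$ read $(H_0-S_i)(v_i-1)=S_i$. In particular $H_0>S_i$. So the pair defining $\mathbb Q^\circ$ satisfies (3.2) with $\lambda=H_0$. By Lemma 3.2, $\mathbb Q^\circ$ is worst for this policy, and $\inf F=F^\circ$.

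Conversely, suppose that $F(\widehat K)\le F^\circ+\zeta^2$, where $0<\zeta\le\beta$. As above, we may assume that the idle inputs and offsets are zero. By (4.3), both $|p_j+q_j-1-g|$ and $|p_jq_j-g|$ are at most $\zeta/\beta$. Thus
$$(p_j-q_j)^2=(p_j+q_j)^2-4p_jq_j=(1-g)^2+O(\zeta/\beta).$$
Since $1-g\ge1/2$, each pair $(p_j,q_j)$ is within $O(\zeta/\beta)$ of a well. Let $y$ record these wells. The pairs are bounded, so $H_0=O(\bar aT^2)$.

Now modify $\mathbb Q^\circ$ by replacing one $v_i$ by $v_i\pm\zeta$, and $\mu^2$ by $\mu^2\mp2\zeta(v_i-1)-\zeta^2$. The latter is nonnegative, because $\zeta\le\mu^2/2$ and $2(v_i-1)+\zeta\le1$. The new pair $(\nu,Z)$ is still on the sphere. The cost changes by
$$\pm2\zeta\Delta_i+\zeta^2(S_i-H_0).$$
This change is at most $\zeta^2$, since $C(\widehat K,\mathbb Q^\circ)\ge F^\circ$. Hence $2|\Delta_i|\le(1+H_0)\zeta$ at $\widehat K$.

The functions $s$, $\chi$ and $\beta^2q^2$ are $O(\beta)$-Lipschitz on bounded sets. Rounding to $y$ therefore changes each $\Delta_i$ by $O(\bar a\zeta)$. So $|\Delta_i|=O(\bar aT^2\zeta)$ at $y$.

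Take $\zeta=c'/(\bar aT^6)$ with a small constant $c'>0$. Since $\beta=\Omega(T^{-2})$, we have $\zeta\le\beta$, and all $|\Delta_i|<\beta^2$ at $y$. By Lemma 4.4, $y$ solves (4.2).

We have shown that $\inf F=F^\circ$ when (4.2) is solvable, and that $\inf F\ge F^\circ+\Omega(\bar a^{-2}T^{-12})$ when it is not. The construction takes polynomial time, so Subset Sum gives (a). For Exact Cover we have $\bar a\le T$ and $F^\circ=O(\bar aT)$, so the relative gap is $\Omega(T^{-16})$. The bounds on $g$, $\beta$ and $\rho_i$ give the rest of (b). ∎

These instances have $\operatorname{Var}x_0>0$ and all $D_t\ne0$. They meet every hypothesis of Theorem 3.5(c) except the bound on the radius. Part (b) excludes a fully polynomial approximation scheme unless P = NP. The last result shows that, at a fixed $\theta$, the gap in (b) cannot be made constant.

**Proposition 4.6.** *Let $\varepsilon=\theta\varepsilon_c$ with $\theta\ge1$. The policy of Theorem 3.5(b), computed at radius $\varepsilon_c$, has robust cost at most*
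$$\Big(1+\frac{(\theta-1)\sqrt T}{T-1}\Big)^2\inf F .$$

*Proof.* Let $F_c\le F$ be the robust cost at radius $\varepsilon_c$. The function $\sqrt\varphi$ is the norm of an affine function of $(\nu,Z)$. By Lemma 3.1 its Lipschitz constant is at most $\sqrt{T\|S\|}$. Hence, at every policy,
$$\sqrt F\le\sqrt{F_c}+(\theta-1)\varepsilon_c\sqrt{T\|S\|}.$$
Now use $F_c\ge\operatorname{Tr}(S\widehat\Sigma)\ge\sigma^2\|S\|$ and evaluate at the minimizer of $F_c$. ∎

## 5 Conclusion

The envelope argument for Wasserstein robust policy gradient is valid for every system when $\varepsilon\le\sigma/(T-1)$, provided that the moments used are those of the current worst-case law. For $T\ge3$ this radius cannot be increased. Just beyond it, local minima can be arbitrarily bad, and at any fixed larger multiple the problem is NP-hard. If the radius is calibrated as a multiple of $M^{-1/p}$, a guarantee that covers all systems therefore needs on the order of $(T/\sigma)^p$ samples.

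Our negative results use time-varying systems, and they do not concern the penalized game of [4]. We have not determined the critical radius for time-invariant systems or for $T=2$. The best approximation ratio achievable in polynomial time at radii of order $\sigma$ also remains open.
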